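\documentclass[a4paper,11pt,leqno]{article}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\DeclareMathOperator{\sgn}{sgn}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\E}{\mathbf E}
\newcommand{\I}{\mathcal I}
\newcommand{\cN}{\mathcal N}
\newcommand{\HH}{\mathbf H}

\title{Sharp Thresholds for Higher Derivatives and Information Matrices of General Stable Distributions Close to the Normal Distribution}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider a stable density with exponent $\alpha=2-\Delta$ and fixed skewness $|\beta|<1$, and let $L=\log(1/\Delta)\to\infty$. Matsui (2005), extending Nagaev and Shkol'nik (1988), approximated the density and its first derivative by a normal term plus a power tail, and showed that the information on location tends to its normal value. We find the orders of differentiation at which these results fail. Outside the oscillating region, the approximation of the $k$-th derivative has uniformly small relative error if and only if $k=o(\sqrt L)$. The $N\times N$ Bhattacharyya information matrix for location, normalized by its normal value, tends to the identity if and only if $(L/2-N)/L^{1/3}\to\infty$. In the critical window its determinant tends to the square of the Tracy--Widom distribution function, and beyond the window the matrix degenerates. For $k$ of order $1/\Delta$, the $j$-th largest zero of the $k$-th derivative leaves the range of the Hermite zeros when $k\Delta(1+\beta)$ passes $4j$. This rests on an exact result: for every stable law and every $k$, the zeros interlace with quantiles of a free stable law.
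\end{abstract}

\begin{center}\small
{\bf Keywords}\\
Stable distributions, Bhattacharyya information matrix, higher derivatives,\\
Tracy--Widom distribution, free stable distributions.
\end{center}

\section{Notations and preliminary results}

A stable law with exponent slightly below 2 is nearly normal in the center and has a faint power tail. This makes inference near $\alpha=2$ irregular (DuMouchel (1983)). Nagaev and Shkol'nik (1988) proved that a symmetric stable density is then close, in ratio, to the sum of a normal density and a power. Matsui (2005) extended this to skewed laws and to the first derivative, and went on to the Fisher information matrix. In particular he obtained the normal limit $I_{\mu\mu}\to1/2$. Matsui (2021) treated second derivatives in the interior of the parameter space.

We ask how many times the two-term formula can be differentiated, and up to which order the information on location keeps its normal limit. Table \ref{tab} gives the answers, together with a third threshold, at which the zeros of the derivatives stop following those of the normal density. For $k=0,1$ we also find the exact errors of Matsui's Theorems 2.1 and 2.2, which decrease only like $1/\log(1/\Delta)$. We know of no earlier result in which the order of the derivative grows as $\alpha\uparrow2$. Work on related questions is discussed in Sections 3 and 4.

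\begin{table}[ht]
\caption{Thresholds as $\Delta=2-\alpha\to0$, for fixed $|\beta|<1$ and $L=\log(1/\Delta)$}\label{tab}
\begin{center}\small
\begin{tabular}{|l|l|c|}\hline
Property & Holds if and only if & Theorem\\ \hline
Two-term formula for $f^{(k)}$ on $|x-\zeta|\ge4\sqrt{k+1}$ & $k=o(\sqrt L)$ & \ref{t:der}\\
Normal limit of the information matrix of order $N$ & $(L/2-N)/L^{1/3}\to\infty$ & \ref{t:inf}\\
Hermite range of zeros, when $k\to\infty$, $k\Delta\to\tau<\infty$ & $\tau(1+|\beta|)\le4$ & \ref{t:out}\\ \hline
\end{tabular}
\end{center}
\end{table}

We use the (M) parameterization of Zolotarev (1986), with location 0 and scale 1. The characteristic function is $\exp\{i\zeta t+K(it)\}$ for $t>0$. Here, for $0\le\arg s\le\pi$ and $\alpha\ne1$,
\[
\zeta=-\beta\tan\frac{\pi\alpha}2,\qquad K(s)=\kappa s^\alpha,\qquad \kappa=-(1+i\zeta)e^{-i\pi\alpha/2}.
\]
For $\alpha=1$ we have $\zeta=0$ and $K(s)=is-(2\beta/\pi)s\log(-is)$. Let $f(x;\alpha,\beta)$ be the density and put
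\[
p(y)=f(y+\zeta;\alpha,\beta),\qquad \phi(y)=\frac1{2\sqrt\pi}e^{-y^2/4},\qquad
p_k=(-1)^kp^{(k)},\qquad \phi_k=(-1)^k\phi^{(k)}.
\]
Changing the sign of $\beta$ reflects $p$, so it is usually enough to consider $y>0$. The inversion formula reads
\begin{equation}\label{inv}
p_k(y)=\frac1\pi\Im\int_0^{i\infty}s^ke^{K(s)-ys}\,ds .
\end{equation}

In all asymptotic statements $\Delta=2-\alpha\downarrow0$, $L=\log(1/\Delta)$, and $\beta\in(-1,1)$ is fixed. The orders $k$ and $N$ may depend on $\Delta$. The letters $c,C$ denote positive constants that may change from line to line. We have
\begin{equation}\label{kap}
\Im\kappa=(1+\beta)\sin\frac{\pi\alpha}2,\qquad \kappa=1+O(\Delta),\qquad |K(s)-s^2|\le C\Delta(1+|s|)^3 .
\end{equation}

Section 2 treats the two-term formula, Section 3 the information matrix, and Section 4 the zeros. The lemmas are proved in the appendices.

\section{Higher derivatives of the density close to the normal distribution}

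In our notation the approximation of Matsui (2005) is
\[
g(y)=\phi(y)+(1+\beta\sgn y)\,\Delta\,|y|^{\Delta-3}.
\]
For $y>0$ we have $g_k:=(-1)^kg^{(k)}=\phi_k+T_k$, where
\[
T_k(y)=(1+\beta)\Delta\frac{\Gamma(m)}{\Gamma(1+\alpha)}\,y^{-m},\qquad m=k+1+\alpha .
\]
Write $n=k+1$. The zeros of the Hermite function $\phi_k$ are symmetric and their squares are less than $8n$ (Szeg\H o (1975), Chapter VI). Pairing opposite zeros gives
\begin{equation}\label{her}
2^{-k/2}\le\frac{\phi_k(y)}{(y/2)^k\phi(y)}\le1,\qquad y\ge4\sqrt n .
\end{equation}
So $g^{(k)}$ has no zero with $|y|\ge4\sqrt n$, and we measure the error by
\[
E_k=\sup_{|y|\ge4\sqrt n}\left|\log\frac{p^{(k)}(y)}{g^{(k)}(y)}\right|,
\]
with $E_k=\infty$ if the ratio is not everywhere positive.

\begin{thm}\label{t:der}
Fix $|\beta|<1$ and let $\Delta\to0$. If $k=o(L)$, then
\[
E_k=\frac{(k+3)(k+4)}{4L}\,(1+o(1)).
\]
If $k/\sqrt L\to\infty$, then $E_k\to\infty$. Hence $E_k\to0$ if and only if $k=o(\sqrt L)$.
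\end{thm}

In particular $E_0\sim3/L$ and $E_1\sim5/L$. These errors are approached near $|y|=2\sqrt L$, so they cannot be reduced by excluding a larger fixed interval.

Two lemmas are needed. Let $U$ have the gamma distribution with shape $m$ and scale 1, and put
\[
R(y)=\E\bigl[e^{U^2/y^2};\,U\le y^2/2\bigr].
\]
Note that $R(y)\le\E e^{U/2}=2^m$.

\begin{lem}\label{l:rep}
{\rm(a)} If $k=o(L)$, then uniformly in $y\ge4\sqrt n$,
\[
p_k(y)=\phi_k(y)+T_k(y)R(y)+O(\Delta^{1/3})\,g_k(y).
\]
{\rm(b)} Fix $\delta,\ell>0$. If $k\ge\delta L$, then $p_k(m/\ell)/g_k(m/\ell)\to e^{\ell^2}$.
\end{lem}

\begin{lem}\label{l:R}
If $k=o(L)$, then uniformly in $y^2\ge L$,
\[
\log R(y)=\frac{m(m+1)}{y^2}(1+o(1))+o(1/L).
\]
\end{lem}

\begin{proof}[\bf Proof of Theorem \ref{t:der}]
Let $k=o(L)$ and $y\ge4\sqrt n$. By Lemma \ref{l:rep}(a),
\begin{equation}\label{ratio}
\frac{p_k}{g_k}=1+\omega\,(R-1)+O(\Delta^{1/3}),\qquad \omega=\frac{T_k}{\phi_k+T_k}\in(0,1).
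\end{equation}
Stirling's formula and (\ref{her}) give
\[
\log\frac{T_k}{\phi_k}=\frac{y^2}4-L-k\log\frac{y^2}n+O(n+\log y)=\frac{y^2}4-L+o(L+y^2),
\]
where we used $k\log(y^2/n)\le2y\sqrt n$. Fix $\delta\in(0,1)$.

If $y^2\le(4-\delta)L$, then $\omega|R-1|\le2^m\omega=O(\Delta^{\delta/5})$. If $y^2\ge(4-\delta)L$, then $1+\omega(R-1)$ lies between 1 and $R$, and Lemma \ref{l:R} applies. Thus
\[
\sup_{y\ge4\sqrt n}|\log(p_k/g_k)|\le\frac{m(m+1)}{(4-\delta)L}(1+o(1)).
\]
At $y^2=(4+\delta)L$ we have $1-\omega=O(\Delta^{\delta/5})$. There (\ref{ratio}) and Lemma \ref{l:R} give
\[
\log(p_k/g_k)=\frac{m(m+1)}{(4+\delta)L}(1+o(1)).
\]
The same holds for negative $y$ by reflection. Since $m=k+3-\Delta$, letting $\delta\downarrow0$ proves the first assertion.

Now let $k/\sqrt L\to\infty$. Passing to subsequences, we may assume that $k=o(L)$ or that $k\ge\delta L$ for some $\delta>0$. In the first case the formula just proved gives $E_k\to\infty$. In the second, Lemma \ref{l:rep}(b) gives $\liminf E_k\ge\ell^2$ for every $\ell$. The last assertion follows, again by passing to subsequences.
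\end{proof}

\section{Information matrices of higher order}

The information matrix of order $N$ for the location $\mu$ (Bhattacharyya (1946)) is $B=(B_{jk})_{1\le j,k\le N}$, where
\[
B_{jk}=\int_{-\infty}^\infty\frac{\partial_\mu^jf\,\partial_\mu^kf}{f}\,dx=\int_{-\infty}^\infty\frac{p_jp_k}{p}\,dy .
\]
Thus $B_{11}=I_{\mu\mu}$. The diagonal entries are the higher order Fisher informations studied by Bobkov (2024). Under the usual regularity conditions, a statistic whose mean has $\mu$-derivatives $d=(d_1,\dots,d_N)'$ has variance at least $d'B^{-1}d$.

At $\alpha=2$ the matrix is diagonal, with entries $b_k=k!/2^k$. We therefore normalize it:
\[
\I_{jk}=\frac{B_{jk}}{\sqrt{b_jb_k}},\qquad \I_N=(\I_{jk})_{1\le j,k\le N}.
\]
As $d$ varies, the ratio of the stable variance bound to the normal one ranges from $1/\lambda_{\max}(\I_N)$ to $1/\lambda_{\min}(\I_N)$. Below, $\|\cdot\|$ is the operator norm and $F_2$ is the distribution function of Tracy and Widom (1994) for the unitary ensemble.

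\begin{thm}\label{t:inf}
Fix $|\beta|<1$, let $\Delta\to0$, and put $t_\Delta=(L/2-N)/(L/2)^{1/3}$.
\begin{enumerate}
\item[\rm(i)] $\|\I_N-{\rm Id}\|\to0$ if and only if $t_\Delta\to+\infty$.
\item[\rm(ii)] If $t_\Delta\to t\in\mathbf R$, then $\det\I_N\to F_2(t)^2$.
\item[\rm(iii)] If $t_\Delta\to-\infty$, then $\lambda_{\min}(\I_N)\to0$. Moreover, for every $\delta>0$ there is $c>0$ such that $\lambda_{\min}(\I_N)\le\Delta^c$ whenever $\Delta$ is small and $N\ge(\frac12+\delta)L$.
\item[\rm(iv)] Uniformly in $1\le k\le\Delta^{-1/5}$,
\[
\I_{kk}=\frac2\pi\arcsin\min\Bigl\{1,\sqrt{\frac L{2k}}\Bigr\}+o(1).
\]
\end{enumerate}
\end{thm}

So the normal limit of $I_{\mu\mu}$ extends to about $L/2$ derivatives, simultaneously for all vectors $d$. Once $N\ge(\frac12+\delta)L$, the variance bound for some $d$ exceeds the normal one by a power of $1/\Delta$.

The proof uses the two-term formula only for $k=0$, since it fails long before $k$ reaches $L/2$. The derivatives are instead compared in a weighted $L^2$ norm. Put $W=\phi/p$ and $y_\pm=(4L\pm16\log L)^{1/2}$.

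\begin{lem}\label{l:L2}
We have $\sup|p-\phi|=O(\Delta)$. For small $\Delta$ the integral below is finite for every $k$, and for $0\le k\le\Delta^{-1/5}$,
\[
\int(1+y^4)(p_k-\phi_k)^2\,dy\le C\Delta^2(k+1)^{9/2}\,b_k .
\]
\end{lem}

\begin{lem}\label{l:W}
For small $\Delta$ and all $y$ we have $p(y)\ge c\Delta/(1+y^4)$ and, with $\epsilon=CL^{-2}$,
\[
(1-\epsilon)\,1_{\{|y|\le y_-\}}\le W(y)\le1_{\{|y|\le y_+\}}+\epsilon .
\]
\end{lem}

In particular all $B_{jk}$ are finite. The Hermite functions $\psi_k=\phi_k/\sqrt{b_k\phi}$, $k\ge0$, form an orthonormal basis of $L^2(\mathbf R)$. Let $Y_1,\dots,Y_n$ have the joint density $\det[\psi_{j-1}(y_i)]^2/n!$. They are the eigenvalues of a Gaussian unitary ensemble. We use two known facts about the scale
\begin{equation}\label{edge}
y=2\sqrt{2n}+\sqrt2\,n^{-1/6}u,\qquad n\to\infty .
\end{equation}
\begin{itemize}
\item[(G1)] $P(\max_i|Y_i|\le y)\to F_2(u)^2$, locally uniformly in $u$. This combines Tracy and Widom (1994) with the asymptotic independence of the extreme eigenvalues (Bornemann (2010)).
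\item[(G2)] The kernel $\mathcal K_n(y,y')=\sum_{j<n}\psi_j(y)\psi_j(y')$, multiplied by $\sqrt2\,n^{-1/6}$, converges locally uniformly to the Airy kernel $\mathcal A(u,u')$. The latter is the kernel of an orthogonal projection of $L^2(\mathbf R)$. See Anderson, Guionnet and Zeitouni (2010), Chapter 3.
\end{itemize}

\begin{proof}[\bf Proof of Theorem \ref{t:inf}]
By Lemmas \ref{l:L2} and \ref{l:W}, for $k\le\Delta^{-1/5}$,
\begin{equation}\label{ek}
\frac{p_k}{\sqrt{b_kp}}=\psi_k\sqrt W+e_k,\qquad \|e_k\|_{L^2}\le C\Delta^{1/2}(k+1)^{9/4}.
\end{equation}
In this proof $n=N+1$. Introduce the $n\times n$ matrices
\[
\tilde\I=(\I_{jk})_{0\le j,k\le N},\qquad M=\Bigl(\int\psi_j\psi_kW\,dy\Bigr)_{0\le j,k\le N}.
\]
Since $\int p=1$ and $\int p_k=0$ for $k\ge1$, we have $\tilde\I=(1)\oplus\I_N$. If $N=O(L)$, then (\ref{ek}) and Lemma \ref{l:W} give
\begin{equation}\label{IM}
\|\tilde\I-M\|=O(\Delta^{1/3}),\qquad \|M\|\le1+\epsilon,\qquad \|\tilde\I\|\le1+2\epsilon,\qquad n\epsilon\to0 .
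\end{equation}
Note also that $\lambda_{\min}(\I_N)$ is nonincreasing in $N$.

\medskip\noindent{\bf The determinant.}
Let $t_\Delta\to t$. Then both $y_+$ and $y_-$ correspond to $u=t+o(1)$ in (\ref{edge}). By (\ref{IM}),
\[
|\det\I_N-\det M|\le n(1+2\epsilon)^n\|\tilde\I-M\|\to0 .
\]
Andr\'eief's identity gives $\det M=\E\prod_iW(Y_i)$. Hence, by Lemma \ref{l:W},
\[
(1-\epsilon)^nP(\max|Y_i|\le y_-)\le\det M\le(1+\epsilon)^n\bigl\{P(\max|Y_i|\le y_+)+\epsilon\bigr\}.
\]
Both sides tend to $F_2(t)^2$ by (G1). This proves (ii).

\medskip\noindent{\bf The least eigenvalue.}
Still assuming $t_\Delta\to t$, we claim that
\begin{equation}\label{lmin}
F_2(t)^2\le\liminf\lambda_{\min}(\I_N)\le\limsup\lambda_{\min}(\I_N)\le1-\chi(t),
\end{equation}
where $\chi(t)=\int_t^\infty\mathcal A(u,0)^2du/\mathcal A(0,0)$. The first inequality follows from (ii), since all eigenvalues are at most $1+2\epsilon$. For the last, take
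\[
h=\mathcal K_n(\cdot,y_e)/\mathcal K_n(y_e,y_e)^{1/2},\qquad y_e=2\sqrt{2n}.
\]
This is a unit vector in the span of $\psi_0,\dots,\psi_N$, so
\[
\lambda_{\min}(M)\le\int h^2W\le1+\epsilon-\int_{y_+}^\infty h^2 .
\]
By (G2) and Fatou's lemma, the last integral has lower limit at least $\chi(t)$. Now (\ref{IM}) gives (\ref{lmin}).

We have $\chi(t)>0$ for all $t$, and $\chi(t)\to1$ as $t\to-\infty$ because $\mathcal A$ is a projection. Compare a general $N$ with $N(t)=\lfloor L/2-t(L/2)^{1/3}\rfloor$.

If $t_\Delta\to+\infty$, then eventually $N\le N(t)$ for every $t$. So $\lambda_{\min}(\I_N)\to1$ by (\ref{lmin}), while $\lambda_{\max}(\I_N)\le1+2\epsilon$. If instead $t_\Delta\le t$ along a subsequence, then $N\ge N(t)$, and $\limsup\lambda_{\min}(\I_N)\le1-\chi(t)<1$ along it. This proves (i) and the first part of (iii).

\medskip\noindent{\bf The polynomial bound.}
It suffices to take $N=\lceil(\frac12+\delta)L\rceil$. Put $\Lambda=(1+\delta)L/2$ and $y_0=\sqrt{2\Lambda}$. Taylor's formula gives
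\[
h(y):=e^{-\Lambda/2}\frac{\phi(y-y_0)}{\sqrt{\phi(y)}}=\sum_{j\ge0}\Bigl(e^{-\Lambda}\frac{\Lambda^j}{j!}\Bigr)^{1/2}\psi_j(y),
\qquad h(y)^2=\phi(y-2y_0).
\]
Since $(2y_0)^2=(4+4\delta)L$, the mass of $h^2$ on $\{y^2\le(4+2\delta)L\}$ is $O(\Delta^c)$ for some $c=c(\delta)>0$. Outside this set, Lemma \ref{l:W} gives $W\le C(1+y^4)\phi/\Delta=O(\Delta^c)$. Hence $\int h^2W=O(\Delta^c)$.

The terms with $j>N$ have total squared norm $O(\Delta^c)$, by the Chernoff bound for the Poisson distribution. Dropping them shows that $\lambda_{\min}(M)=O(\Delta^c)$. By (\ref{IM}) the same holds for $\I_N$ with a smaller $c$, which completes (iii).

\medskip\noindent{\bf The diagonal.}
By (\ref{ek}), $\I_{kk}=\int\psi_k^2W+O(\Delta^{1/20})$. By Lemma \ref{l:W}, this lies between the masses of $\psi_k^2$ on $[-y_-,y_-]$ and on $[-y_+,y_+]$, up to $o(1)$. For bounded $k$ both masses tend to 1. For $k\to\infty$, the recurrence
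\[
y\psi_k=\sqrt{2(k+1)}\,\psi_{k+1}+\sqrt{2k}\,\psi_{k-1}
\]
gives $\int y^{2r}\psi_k^2\sim\binom{2r}r(2k)^r$ for each $r$. So the symmetric law $\psi_k^2\,dy$, scaled by $2\sqrt{2k}$, tends to the arcsine law on $[-1,1]$. Since $y_\pm\sim2\sqrt L$, (iv) follows.
\end{proof}

\section{Zeros of the derivatives}

Kwa\'snicki (2020, Corollary 1.3) proved that for every stable law $p^{(k)}$ changes sign exactly $k$ times. We call the points of sign change the zeros, and denote them by $y_{k,1}>\dots>y_{k,k}$. At $\alpha=2$ they are Hermite zeros, which asymptotically fill $[-2\sqrt{2k},2\sqrt{2k}]$.

For fixed $\alpha<2$, Kwa\'snicki and Simon (2022) determined the nonzero limits of $y_{k,j}/k$. In the one-sided case, the oscillation of $p^{(k)}$ as $k\to\infty$ was described by Gawronski (1988). To let $\alpha$ vary with $k$ we need a bound valid for all parameters. We obtain it by identifying a saddle point with a Cauchy transform from free probability. Campbell and Jalowy (2026) use this idea for limiting root distributions of polynomials, and also obtain free stable limits.

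Let $n=k+1$. There is a unique probability measure $\nu_n$ whose Cauchy transform $G(z)=\int(z-x)^{-1}\nu_n(dx)$ satisfies
\begin{equation}\label{free}
\frac1{G(z)}+K'(nG(z))=z,\qquad \Im z<0 .
\end{equation}
It is a free stable law of index $\alpha$ (Bercovici and Voiculescu (1993)). It is the image of $\nu_1$ under $x\mapsto n^{1-1/\alpha}x$ if $\alpha\ne1$, and under $x\mapsto x-(2\beta/\pi)\log n$ if $\alpha=1$.

We use the following facts from Biane's appendix to Bercovici and Pata (1999); see also Hasebe, Simon and Wang (2020). The law $\nu_n$ has a density. Its support is an interval, equal to $\mathbf R$ if $\alpha<2$ and $|\beta|<1$. In the interior of the support the density is positive and analytic, so $G$ extends continuously to the interior, with $\Im G>0$. Put
\[
\cN(y)=n\,\nu_n\bigl((y,\infty)\bigr).
\]

\begin{thm}\label{t:zero}
For all $0<\alpha\le2$, $|\beta|\le1$ and $1\le j\le k$,
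\[
j-\tfrac12<\cN(y_{k,j})<j+\tfrac12 .
\]
Consequently the Kolmogorov distance between $\nu_n$ and the empirical distribution of the zeros is at most $3/(2n)$.
\end{thm}

The order $1/k$ is optimal, since every distribution on $k$ points is at distance at least $1/(2k)$ from a continuous one. For $k=1$ the theorem says that the mode of $p$ lies between the quartiles of $\nu_2$.

\begin{thm}\label{t:out}
Fix $|\beta|<1$ and $j\ge1$. If $\Delta\to0$, $k\to\infty$ and $k\Delta\to\tau\in[0,\infty)$, then
\[
\frac{y_{k,j}}{\sqrt{2k}}\to a_j+\frac1{a_j},\qquad a_j=\max\Bigl\{1,\sqrt{\frac{\tau(1+\beta)}{4j}}\Bigr\}.
\]
In particular $\max_i|y_{k,i}|\sim2\sqrt{2k}$ if and only if $\tau(1+|\beta|)\le4$.
\end{thm}

The zeros thus leave the Hermite range one at a time. The limit $a+1/a$ has the same form as for an outlying eigenvalue of a deformed unitary ensemble (P\'ech\'e (2006)).

Both theorems come from one exact formula. On the strip $\Sigma=\{0<\Im w<\pi\}$ let
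\[
S(w)=nw+K(e^w)-ye^w .
\]
This function extends to an entire function of $w$.

\begin{lem}\label{l:sd}
Let $0<\alpha\le2$, $|\beta|\le1$, $k\ge0$ and $0<\cN(y)<n$. Then $S$ has exactly one critical point $w_0$ in $\Sigma$. It is simple, and $\Im S(w_0)=\pi\cN(y)$. The two curves of steepest descent from $w_0$, parameterized by $S(w_\pm(u))=S(w_0)-u$, exist for all $u>0$, stay in $\Sigma$, and satisfy $\Re w_-(u)<\Re w_0<\Re w_+(u)$. With $D=w_+-w_-$ and $J=\int_0^\infty e^{-u}D(u)\,du$,
\begin{equation}\label{exact}
p_k(y)=\frac1\pi e^{\Re S(w_0)}\,\Im\bigl(e^{i\pi\cN(y)}J\bigr).
\end{equation}
In particular $\Re D>0$, $|\Im D|<\pi$ and $\Re J>0$.
\end{lem}

\begin{proof}[\bf Proof of Theorem \ref{t:zero}]
Define $q_0>\dots>q_k$ by $\cN(q_j)=j+\frac12$. By (\ref{exact}), $p_k(q_j)$ has the sign of $(-1)^j\Re J$, that is, of $(-1)^j$. So each of the $k$ intervals $(q_j,q_{j-1})$ contains a sign change. There are only $k$ in all, which proves the inequalities.

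On $[y_{k,j+1},y_{k,j})$, with the obvious meaning for $j=0,k$, the empirical tail is $j/k\in[j/n,(j+1)/n]$. The tail of $\nu_n$ lies between $(j-\frac12)/n$ and $(j+\frac32)/n$. The bound on the distance follows.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{t:out}]
Fix $\xi>0$ and take $y=n^{1-1/\alpha}\xi$. Then $y\sim\xi\sqrt k$, because $\Delta\log n\to0$. With $w=v+\alpha^{-1}\log n$,
\[
S=n\,h(v)+\text{a real constant},\qquad h(v)=v+\kappa e^{\alpha v}-\xi e^v .
\]
Locally uniformly, $h=h_0+O(\Delta)$, where $h_0(v)=v+e^{2v}-\xi e^v$.

If $\xi<2\sqrt2$, then $h_0$ has a simple critical point in $\Sigma$. By Lemma \ref{l:sd} at $\alpha=2$, its critical value has positive imaginary part. The critical point persists for small $\Delta$, so $\cN(y)\to\infty$. Theorem \ref{t:zero} then gives $y_{k,j}>y$ eventually.

Now let $\xi=\sqrt2(a+1/a)$ with $a>1$. Then $h_0$ has the real critical point $v_*=-\log(\sqrt2a)$, and $h_0''(v_*)=-(1-a^{-2})$. So $h$ has a critical point
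\[
v_0=v_*+\frac{h'(v_*)}{1-a^{-2}}+O(\Delta^2),\qquad h'(v_*)=O(\Delta).
\]
By (\ref{kap}), $\Im h'(v_*)=\alpha e^{\alpha v_*}\Im\kappa\ge c\Delta$. Hence $v_0\in\Sigma$, and it is the critical point of Lemma \ref{l:sd}. Since $h(v_0)=h(v_*)+O(\Delta^2)$,
\begin{equation}\label{Nlim}
\cN(y)=\frac n\pi\bigl\{e^{\alpha v_*}\Im\kappa+O(\Delta^2)\bigr\}\to\frac{\tau(1+\beta)}{4a^2}.
\end{equation}

Inverting $h$ near $v_0$, we find $\delta>0$ such that for small $\Delta$ and $u\le\delta n$,
\[
D(u)=2\sqrt{\frac{2u}{n(1-a^{-2})}}\;\bigl\{1+O(\Delta+\sqrt{u/n})\bigr\}.
\]
For larger $u$ we use $\Re D>0$ and $|\Im D|<\pi$. This gives $\Re J\ge cn^{-1/2}$ and $\Im J=O(\Delta n^{-1/2}+n^{-1})$, so $\arg J\to0$.

Suppose the limit in (\ref{Nlim}) is less than $j$. For small $\Delta$, either $\cN(y)\le j-\frac12$, or $y\in(q_j,q_{j-1})$ and (\ref{exact}) shows that $p_k(y)$ has the same sign as $p_k(q_{j-1})$. In both cases $y_{k,j}<y$. In the same way $y_{k,j}>y$ if the limit exceeds $j$.

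Thus eventually $y_{k,j}<y$ when $a>a_j$, and $y_{k,j}>y$ when $1<a<a_j$ or $\xi<2\sqrt2$. This proves the limit. The last assertion follows by reflection.
\end{proof}

\appendix

\section{Proof of Lemma \ref{l:rep}}

For small $\Delta$ we have $\Re K(s)\le-c|s|^\alpha$ in the sector $0.3\pi\le\arg s\le\pi/2$. For $a>0$ let $\gamma_a$ be the ray $s=a+te^{i\pi/3}$, $t\ge0$. It lies in this sector for $t\ge10a$. Moving the contour in (\ref{inv}), we get $p_k(y)=H_1+H_2$ for $y>0$, where
\[
H_1=\frac1\pi\int_0^as^ke^{-ys}\Im e^{K(s)}\,ds,\qquad
H_2=\frac1\pi\Im\int_{\gamma_a}s^ke^{K(s)-ys}\,ds .
\]
If $K(s)$ is replaced by $s^2$, then $H_1$ vanishes and $H_2$ becomes $\phi_k(y)$.

For $0<s\le L$, (\ref{kap}) gives $\Im e^{K(s)}=\frac\pi2(1+\beta)\Delta s^\alpha e^{s^2}(1+O(\Delta L^3))$. Since $\Gamma(1+\alpha)=2+O(\Delta)$, we obtain for $a\le L$ and all $k$
\begin{equation}\label{H1}
H_1=T_k(y)\,\E\bigl[e^{U^2/y^2};U\le ay\bigr]\,(1+O(\Delta L^3)).
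\end{equation}
On $\gamma_a$ we have $|s|^k\le a^ke^{kt/a}$, and so
\begin{equation}\label{ray}
|s^ke^{-ys}|\le a^ke^{-ay}\qquad\text{if } ay\ge2k .
\end{equation}
In particular, for fixed $a$ and $ay\ge2k$,
\begin{equation}\label{H2}
|H_2|+|\phi_k(y)|=O(a^ke^{-ay}).
\end{equation}

\medskip\noindent{\bf Part (a) for $y\le2L$.}
Take $a=y/2$, so that $a^2\ge4n$. By (\ref{H1}) and $R\le2^m=e^{o(L)}$, we have $H_1=T_kR+O(\Delta^{1/3})T_k$. On $\gamma_a$,
\[
|s^ke^{s^2-ys}|\le a^k\exp(-a^2+kt/a-t^2/2),
\]
and the integral of this bound is $O(a^ke^{-a^2}e^{k/8})$. For $t\le10L$ we have $e^{K(s)}=e^{s^2}(1+O(\Delta L^3))$. For $t>10L$, both $|e^{K(s)}|$ and $|e^{s^2}|$ are at most $\exp(-ct^{3/2})$, so by (\ref{ray}) this part contributes $O(\Delta a^ke^{-2a^2})$. Therefore, by (\ref{her}),
\[
H_2-\phi_k=O(\Delta L^3e^{k/8}a^ke^{-a^2})=O(\Delta^{1/3})\phi_k .
\]

\medskip\noindent{\bf Part (a) for $y>2L$.}
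Take $a=1$. From $y^m\le8^m\Gamma(m+1)e^{y/8}$ we get $e^{-y}/T_k\le Cm8^m\Delta^{3/4}$. So $H_2$ and $\phi_k$ are $O(\Delta^{1/3})T_k$ by (\ref{H2}). The expectation in (\ref{H1}) differs from $R$ by at most
\[
\E[e^{U/2};U>2L]\le e^{-L/2}\,\E e^{3U/4}=4^m\Delta^{1/2}.
\]
This completes (a).

\medskip\noindent{\bf Part (b).}
Let $y=m/\ell$ and $a=A\ell$, where $A\ge2$ is so large that $Ae^{1-A}\le e^{-2/\delta}$. Stirling's formula gives $T_k(y)\ge c\Delta m^{-1/2}(\ell/e)^m$. By (\ref{H2}) and $\Delta^{-1}\le e^{m/\delta}$,
\[
\frac{|H_2|+|\phi_k|}{T_k}=O\bigl(\Delta^{-1}m^{1/2}(Ae^{1-A})^m\bigr)\to0 .
\]
Since $U/y\to\ell<a$ in probability, the expectation in (\ref{H1}) tends to $e^{\ell^2}$ by bounded convergence. \qed

\section{Proof of Lemma \ref{l:R}}

Fix $\eta\in(0,1/4)$. We have $\E[e^{U/2};U>\eta L]\le4^m\Delta^{\eta/4}=O(\Delta^{\eta/5})$. Hence the convex function $\rho(\theta)=\log\E[e^{\theta U^2};U\le\eta L]$ satisfies
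\[
\log R(y)=\rho(y^{-2})+O(\Delta^{\eta/5}),\qquad \rho(0)=O(\Delta^{\eta/5}),\qquad \rho'(0)=m(m+1)+o(1).
\]
The derivative $\rho'(\theta)$ is the second moment of the density proportional to $u^{m-1}e^{-u+\theta u^2}1_{\{u\le\eta L\}}$. For $0\le\theta\le1/L$, the ratio of this density to the gamma density with shape $m$ and rate $1-2\eta$ is nonincreasing. Therefore
\[
m(m+1)+o(1)\le\rho'(\theta)\le\frac{m(m+1)}{(1-2\eta)^2}.
\]
Integrate over $[0,y^{-2}]$ and let $\eta\downarrow0$. \qed

\section{Proof of Lemma \ref{l:L2}}

Let $d$ be the difference of the characteristic functions of $p$ and $\phi$. For $t>0$,
\[
d(t)=\int_0^1\partial_\eta\Phi_\eta(t)\,d\eta,\qquad \Phi_\eta(t)=\exp\{-(1+i\eta\zeta)t^{2-\eta\Delta}\},
\]
\[
\partial_\eta\Phi_\eta=t^{2-\eta\Delta}\{(1+i\eta\zeta)\Delta\log t-i\zeta\}\,\Phi_\eta .
\]
Recall that $\zeta=O(\Delta)$, and write $n=k+1$. For $\Delta\le1/8$ and $r=0,1,2$, differentiation gives
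\[
|(t^kd)^{(r)}|\le
\begin{cases}
C\Delta n^2t^{-1/4},&0<t\le1,\\
C\Delta t^{k+3}(n/t+t)^re^{-t^\alpha},&t\ge1 .
\end{cases}
\]
The case $k=r=0$ yields $\sup|p-\phi|=O(\Delta)$. The function $t^kd$ and its first derivative are continuous at 0. So Plancherel's theorem bounds the integral in the lemma by
\[
C\int_0^\infty\bigl(|t^kd|^2+|(t^kd)''|^2\bigr)dt
\le C\Delta^2\Bigl\{n^4+\int_1^\infty(n^4t^{2k+2}+t^{2k+10})e^{-2t^\alpha}dt\Bigr\}<\infty .
\]
If $q\ge2$ and $\Delta q\log q=O(1)$, then
\[
\int_0^\infty t^{q-1}e^{-2t^\alpha}dt=\alpha^{-1}2^{-q/\alpha}\Gamma(q/\alpha)\le C2^{-q/2}\Gamma(q/2).
\]
For $q=2k+3$ and $q=2k+11$ this is at most $Cb_kn^{1/2}$ and $Cb_kn^{9/2}$, respectively. Since $b_k\ge1/2$, the lemma follows. \qed

\section{Proof of Lemma \ref{l:W}}

For $k=0$ and $y\ge4$ we have $R(y)\ge P(U\le8)\ge1/2$. Lemma \ref{l:rep}(a) then gives
\[
p\ge(1-O(\Delta^{1/3}))\phi+T_0/3 .
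\]
The same holds for $y\le-4$ by reflection, and $p=\phi(1+O(\Delta))$ on $[-4,4]$ by Lemma \ref{l:L2}. Hence $p\ge c\Delta/(1+y^4)$ and $W\le1+O(\Delta^{1/3})$ everywhere.

For $|y|\le y_-$ we have $\phi\ge c\Delta L^4$, so $W=1+O(L^{-4})$ by Lemma \ref{l:L2}. For $|y|\ge y_+$ we have $W\le C(1+y^4)e^{-y^2/4}/\Delta\le CL^{-2}$. \qed

\section{Proof of Lemma \ref{l:sd}}

Write $s=e^w=re^{i\theta}$, and let $\HH$ be the upper half-plane.

\medskip\noindent{\bf Properties of $K$.}
For $\alpha\ne1$, $\Im K'(re^{i\theta})$ is $\alpha r^{\alpha-1}$ times a sinusoid in $\theta$ of frequency $|\alpha-1|$. The sinusoid takes the values $(1\pm\beta)\sin(\pi\alpha/2)$ at $\theta=0,\pi$. For $\alpha=2$ we have $K'(s)=2s$, and for $\alpha=1$ we have $\Im K'=1+\beta-2\beta\theta/\pi$. In all cases:
\begin{itemize}
\item[(K1)] $\Im K'>0$ on $\HH$.
\item[(K2)] On each real half-line, either $\Im K'>0$ throughout or $K$ is real.
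\item[(K3)] $|S(w)|\ge c|w|$ for all large $w\in\overline\Sigma$, with $c$ depending on the parameters.
\end{itemize}
For (K3), the term $nw$ dominates as $r\to0$. As $r\to\infty$, $|K(s)-ys|$ grows at least like a positive power of $r$.

\medskip\noindent{\bf The critical point.}
For $\Im z<0$, (\ref{free}) shows that $s(z)=nG(z)\in\HH$ solves $n/s+K'(s)=z$. Hence
\[
\frac d{dz}\{n\log s(z)+K(s(z))-zs(z)\}=-nG(z).
\]
It follows that
\[
\Im\{n\log s(z)+K(s(z))-zs(z)\}=-n\int\arg(z-x)\,\nu_n(dx),
\]
with $\arg\in(-\pi,0)$. Indeed the difference of the two sides is constant, and both tend to $n\pi/2$ as $z\to-i\infty$. The point $y$ is interior to the support of $\nu_n$. Letting $z\to y$, we obtain a critical point $w_0=\log s_0\in\Sigma$ with $\Im S(w_0)=\pi\cN(y)\in(0,n\pi)$.

By (K1), $\Psi(s)=n/(y-K'(s))$ maps $\HH$ into itself, and $S'(w)=n(1-s/\Psi(s))$. The map $\Psi$ is not the identity, since $sK'(s)\to0$ as $s\to0$. By the Schwarz lemma, $s_0$ is its only fixed point, $|\Psi'(s_0)|\le1$ and $\Psi'(s_0)\ne1$. So $w_0$ is the only critical point in $\Sigma$, and $S''(w_0)=-n(1-\Psi'(s_0))$ has negative real part. The descent curves
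\[
w_\pm(u)=w_0\pm\sqrt{-2u/S''(w_0)}+O(u)
\]
therefore start to the right and to the left of $w_0$, respectively.

\medskip\noindent{\bf Behavior on vertical segments.}
By (K1), $K'$ has a Nevanlinna representation
\[
K'(s)=b+b's+\int\Bigl(\frac1{x-s}-\frac x{1+x^2}\Bigr)\sigma(dx),
\]
with $b$ real, $b'\ge0$ and $\sigma$ a nonnegative measure. Thus
\[
V(r,\theta):=\frac{\Im(sK'(s))}{\Im s}=b+2b'r\cos\theta+\int\Bigl(\frac x{x^2+r^2-2xr\cos\theta}-\frac x{1+x^2}\Bigr)\sigma(dx).
\]
This is nonincreasing in $\theta\in(0,\pi)$, because the integrand is nondecreasing in $\cos\theta$ for both signs of $x$. We also have
\[
\partial_\theta\Re S=-\Im S'(w)=r\sin\theta\,\{y-V(r,\theta)\}.
\]
So this derivative changes sign at most once, from negative to positive. There are two consequences.
\begin{itemize}
\item[(S1)] On any vertical segment in $\Sigma$, $\Re S$ attains its maximum at an endpoint.
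\item[(S2)] On $\{w\in\Sigma:\Re w=\Re w_0\}$, $\Re S$ attains its minimum at $w_0$.
\end{itemize}

\medskip\noindent{\bf The descent curves.}
Each curve solves $dw/du=-1/S'(w)$. Suppose that one of them can be continued in $\Sigma$ only up to a finite $u^*$. By (K3) it stays bounded. Its limit set is connected and lies in the discrete set $\{S=S(w_0)-u^*\}$, so it is a single point $w^*$. Since $w_0$ is the only critical point in $\Sigma$, the point $w^*$ is on the boundary.

Apply (K2) to the half-line containing $s^*=e^{w^*}$. If $K$ is real there, then $\Im S(w^*)\in\{0,n\pi\}$, contrary to $\Im S(w^*)=\pi\cN(y)$. Otherwise $\Im S'(w^*)=s^*\Im K'(s^*)$ is positive if $\Im w^*=0$, and negative if $\Im w^*=\pi$. As $\Im(dw/du)=\Im S'/|S'|^2$, the curve moves away from that boundary line near $w^*$. This is again a contradiction.

So both curves exist in $\Sigma$ for all $u$. By (S2) they never return to the line $\Re w=\Re w_0$. Since $|S(w_\pm(u))|\to\infty$, we get $\Re w_\pm(u)\to\pm\infty$. By (K3), $D(u)=O(u)$ as $u\to\infty$.

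\medskip\noindent{\bf The formula.}
By (\ref{inv}), $p_k(y)=\pi^{-1}\Im\int e^{S}dw$ along the line $\Im w=\pi/2$. On this line $\Re S=n\log r-r^\alpha$, which tends to $-\infty$ at both ends. Join $w_\pm(u)$ to the line by vertical segments. By (S1), the integrals over these segments tend to 0 as $u\to\infty$. Cauchy's theorem and integration by parts now give
\[
\int e^Sdw=e^{S(w_0)}\int_0^\infty e^{-u}\,dD(u)=e^{S(w_0)}J,
\]
which is (\ref{exact}). \qed

\section*{References}
\begin{list}{}{\leftmargin=2em\itemindent=-2em\itemsep=0pt}\small
\item Anderson, G. W., Guionnet, A. and Zeitouni, O. (2010). {\it An Introduction to Random Matrices}. Cambridge University Press.
\item Bercovici, H. and Pata, V. (1999). Stable laws and domains of attraction in free probability theory, with an appendix by P. Biane. {\it Ann. of Math.} {\bf149}, 1023--1060.
\item Bercovici, H. and Voiculescu, D. (1993). Free convolution of measures with unbounded support. {\it Indiana Univ. Math. J.} {\bf42}, 733--773.
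\item Bhattacharyya, A. (1946). On some analogues of the amount of information and their use in statistical estimation. {\it Sankhy\=a} {\bf8}, 1--14.
\item Bobkov, S. G. (2024). Fisher-type information involving higher order derivatives. arXiv:2412.10200.
\item Bornemann, F. (2010). Asymptotic independence of the extreme eigenvalues of Gaussian unitary ensemble. {\it J. Math. Phys.} {\bf51}, 023514.
\item Campbell, A. and Jalowy, J. (2026). P\'olya--Schur problems and free probability. arXiv:2605.31356.
\item DuMouchel, W. H. (1983). Estimating the stable index $\alpha$ in order to measure tail thickness: a critique. {\it Ann. Statist.} {\bf11}, 1019--1031.
\item Gawronski, W. (1988). Asymptotic forms for the derivatives of one-sided stable laws. {\it Ann. Probab.} {\bf16}, 1348--1364.
\item Hasebe, T., Simon, T. and Wang, M. (2020). Some properties of the free stable distributions. {\it Ann. Inst. H. Poincar\'e Probab. Statist.} {\bf56}, 296--325.
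\item Kwa\'snicki, M. (2020). A new class of bell-shaped functions. {\it Trans. Amer. Math. Soc.} {\bf373}, 2255--2280.
\item Kwa\'snicki, M. and Simon, T. (2022). Characterisation of the class of bell-shaped functions. {\it Math. Z.} {\bf301}, 2659--2683.
\item Matsui, M. (2005). Fisher information matrix of general stable distributions close to the normal distribution. arXiv:math/0502559.
\item Matsui, M. (2021). Asymptotics of maximum likelihood estimation for stable law with continuous parameterization. {\it Comm. Statist. Theory Methods} {\bf50}. arXiv:1901.09303.
\item Nagaev, A. V. and Shkol'nik, S. M. (1988). Some properties of symmetric stable distributions close to the normal distribution. {\it Theory Probab. Appl.} {\bf33}, 139--144.
\item P\'ech\'e, S. (2006). The largest eigenvalue of small rank perturbations of Hermitian random matrices. {\it Probab. Theory Related Fields} {\bf134}, 127--173.
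\item Szeg\H o, G. (1975). {\it Orthogonal Polynomials}, 4th ed. American Mathematical Society.
\item Tracy, C. A. and Widom, H. (1994). Level-spacing distributions and the Airy kernel. {\it Comm. Math. Phys.} {\bf159}, 151--174.
\item Zolotarev, V. M. (1986). {\it One-Dimensional Stable Distributions}. American Mathematical Society.
\end{list}

\end{document}
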